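\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[french,english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\Ca}{\ensuremath{\mathbf{(C_1)}}}
\newcommand{\Cb}{\ensuremath{\mathbf{(C_2)}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A reflection argument for the global exact controllability of the
\textsc{1d} Schr\"odinger equation with generic polarizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

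\begin{document}
\maketitle

\begin{abstract}
Morancey and Nersesyan proved that the Schr\"odinger equation on an interval,
with any potential and dipole moment in $H^6$ and a generic polarizability
moment, is globally exactly controllable in large time between normalized
states of $H^6_{(V)}$. We give a simpler, self-contained proof. When the
eigenvalues are rationally independent, the free evolution approximates the
reflection in the ground state. Alternating this reflection with small controls
turns controllability of the linearized system into global approximate
controllability in the same norm. The argument covers states in $H^5_{(V)}$ and
coefficients in $H^3$, and the polarizability moment only has to avoid countably
many closed affine hyperplanes.

\selectlanguage{french}
\begin{center}{\bf R\'esum\'e}\end{center}
\noindent
Nous simplifions la preuve d'un th\'eor\`eme de Morancey et Nersesyan sur la
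contr\^olabilit\'e exacte globale, en temps grand, de l'\'equation de
Schr\"odinger sur un intervalle avec un moment de polarisabilit\'e
g\'en\'erique. L'argument repose sur la r\'eflexion par rapport \`a l'\'etat
fondamental. Il s'applique aux \'etats normalis\'es de $H^5_{(V)}$ et aux
coefficients dans $H^3$.
\end{abstract}

\selectlanguage{french}
\section*{Version fran\c{c}aise abr\'eg\'ee}

Fixons un entier $s\ge3$ et des fonctions r\'eelles $V,\mu_1\in H^s$. Nous
montrons que si $\mu_2\in H^s$ \'evite une famille d\'enombrable d'hyperplans
affines ferm\'es, alors deux \'etats normalis\'es quelconques de $H^5_{(V)}$
sont reli\'es, en temps fini, par une solution de~\eqref{syst} dont le
contr\^ole appartient \`a $H^1_0$. En ajoutant une petite constante au
contr\^ole, on se ram\`ene au cas o\`u le lin\'earis\'e en l'\'etat fondamental
est contr\^olable \`a une phase pr\`es et o\`u les valeurs propres sont
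rationnellement ind\'ependantes. Le th\'eor\`eme de Kronecker permet alors
d'approcher la r\'eflexion par rapport \`a l'\'etat fondamental. Altern\'ee avec
de petits contr\^oles, celle-ci produit \`a la limite une rotation plane qui
envoie l'\'etat initial sur l'\'etat fondamental. L'inversion locale et le
renversement du temps terminent la preuve.

\selectlanguage{english}
\section{Introduction}

This note is about the control system
\begin{equation}\label{syst}
\left\{
\begin{aligned}
&i\partial_t\psi=\big(-\partial^2_{xx}+V(x)\big)\psi-u(t)\mu_1(x)\psi
-u(t)^2\mu_2(x)\psi, &&(t,x)\in(0,T)\times(0,1),\\
&\psi(t,0)=\psi(t,1)=0,\qquad \psi(0,x)=\psi_0(x),
\end{aligned}
\right.
\end{equation}
with real potential $V$, dipole moment $\mu_1$, polarizability moment $\mu_2$
and control $u$. Let $A_V=-\partial^2_{xx}+V$, with domain $H^2\cap H^1_0$. Its
eigenvalues are $\la_{1,V}<\la_{2,V}<\dots$, and its real eigenfunctions
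$\ph_{k,V}$ are normalized in $L^2$, with $\ph_{k,V}'(0)>0$. We write
$\lag f,g\rag=\int_0^1f\bar g$, denote by $\Sph$ the unit sphere of
$L^2((0,1),\C)$, and set
\[
H^r_{(V)}:=\Big\{f\in L^2\,;\ \|f\|^2_{H^r_{(V)}}:=
\sum_{k\ge1}k^{2r}|\lag f,\ph_{k,V}\rag|^2<\infty\Big\}.
\]

\begin{theorem}\label{th_main}
Let $s\ge3$ be an integer and $V,\mu_1\in H^s((0,1),\R)$. There is a set
$\QQ_{V,\mu_1}\subset H^s((0,1),\R)$, whose complement is a countable union of
closed affine hyperplanes, with the following property. If
$\mu_2\in\QQ_{V,\mu_1}$ and $\psi_0,\psi_f\in\Sph\cap H^5_{(V)}$, then for some
$T>0$ and some $u\in H^1_0((0,T),\R)$ the solution of~\eqref{syst} satisfies
$\psi(T)=\psi_f$.
\end{theorem}

The set $\QQ_{V,\mu_1}$ is residual and $H^6_{(V)}\subset H^5_{(V)}$, so the
case $s=6$ contains the main theorem of Morancey and Nersesyan~\cite{MN14}. As in
their result, $T$ depends on the two states and is not estimated.

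\medskip
\textit{Review of previous results.}
For the bilinear model ($\mu_2=0$), local exact controllability is due to
Beauchard~\cite{B05} and to Beauchard and Laurent~\cite{BL}. Global exact
results require in addition approximate controllability in a strong norm.
Nersesyan~\cite{N10} obtained it from a Lyapunov function, a method extended
in~\cite{MN15}, and Duca~\cite{Duca} from the resonant averaging of
Chambrion~\cite{Ch}. The recent small-time result~\cite{N26} concerns the circle
and uses five controls. With a polarizability term, approximate controllability
is studied in~\cite{Mo,BCC}. The proof in~\cite{MN14} minimizes an $H^6$
Lyapunov function over the $H^5$ closure of the reachable set. It then applies a
local result modelled on~\cite{BL}, shifts the control by a constant, and
invokes a genericity lemma of~\cite{MN15}.

We keep from~\cite{MN14} the shift and the way the approximate and local results
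are joined by time reversal. Lemmas~\ref{lem_smooth} and~\ref{lem_onto} and
Theorem~\ref{th_local} follow the ideas of~\cite{BL}; they are proved in full
below. Two steps are replaced.
\begin{itemize}
\item Approximate controllability is deduced from the same linear lemma as local
controllability, by an algebraic identity involving a reflection. We therefore
need only one state space, and only a first-order expansion of the propagator at
the zero control. There is no Lyapunov function, $H^6$ theory, compactness or
interpolation, and states orthogonal to the ground state need no separate
argument.
\item Genericity is obtained by differentiating with respect to the shift. Each
derivative is an affine function of $\mu_2$, which gives the hyperplanes.
\end{itemize}
The use of a reflection is borrowed from Hahn's spin echo~\cite{Hahn} and
Grover's amplitude amplification~\cite{Grover}; the latter was applied to the
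control of finite-level systems in~\cite{ZDC,DZRPT}. Passing to the closure of a
semigroup of propagators is standard in geometric control~\cite{Ju}. Rational
independence assumptions on the spectrum appear in~\cite{CMSB} and
in~\cite{MN15}, where Kronecker's theorem adjusts finitely many phases. Analytic
perturbation is the usual way to obtain them~\cite{CMSB,MS,Duca}.

\medskip
\textit{Structure of the article.}
Section~\ref{sect_lin} studies the propagator for small controls. Under two
spectral conditions, approximate and local exact controllability are proved in
Sections~\ref{sect_approx} and~\ref{sect_local}. Section~\ref{sect_global}
combines them and shows that a shift of the control generically produces these
conditions.

\section{Well-posedness and linearization}\label{sect_lin}

From now on $V,\mu_1,\mu_2\in H^3((0,1),\R)$. We write $A,\la_k,\ph_k$ for
$A_V,\la_{k,V},\ph_{k,V}$, and set $V_a:=V-a\mu_1-a^2\mu_2$ for $a\in\R$.
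Besides elementary functional analysis, we use three classical results.
\begin{itemize}
\item \emph{Sturm--Liouville theory} \cite[Chapters 1 and 2]{PT}. We have
$\la_k=\pi^2k^2+O(1)$ and, uniformly in $x$,
$\ph_k'(x)=\sqrt2\,\pi k\cos(\pi kx)+O(1)$. The maps
$W\mapsto\la_{k,W}\in\R$ and $W\mapsto\ph_{k,W}\in H^2$ are real analytic on
$L^2((0,1),\R)$, and the differential of the first is
$h\mapsto\int_0^1h\,\ph_{k,W}^2$.
\item \emph{Ingham's theorem} \cite{In}, in dual form. If the real numbers
$\omega_j$ are at mutual distance at least $\gamma>0$, then
$w\mapsto\big(\int_0^Tw(t)e^{i\omega_jt}\md t\big)_j$ is bounded from
$L^2((0,T),\C)$ to $\ell^2$ for all $T>0$, and is onto when $T>2\pi/\gamma$.
\item \emph{Kronecker's theorem} \cite[Chapter XXIII]{HW}. If the real numbers
$\omega_1,\dots,\omega_N$ are linearly independent over $\mathbb Q$, then
$\{(e^{i\omega_1t},\dots,e^{i\omega_Nt})\,;\ t>0\}$ is dense in the $N$-torus.
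\end{itemize}
In particular $\gamma:=\inf_k(\la_{k+1}-\la_k)$ is positive.

For a continuous control, \eqref{syst} is a bounded self-adjoint perturbation of
the free equation. It has a unique mild solution in $C([0,T],L^2)$, and the
propagator $U_T(u):\psi_0\mapsto\psi(T)$ is unitary. Considering
$\overline{\psi(T-t)}$ gives the time reversal property
\begin{equation}\label{rev}
U_T(u)\psi_0=\psi_f\quad\Longrightarrow\quad
U_T(u(T-\cdot))\overline{\psi_f}=\overline{\psi_0}.
\end{equation}

We set $X:=H^5_{(V)}$ and $Y:=H^3\cap H^1_0$. The operator $A+i$ is an
isomorphism from $H^{r+2}_{(V)}$ onto $H^r_{(V)}$, and $H^1_{(V)}=H^1_0$. Hence,
with equivalent norms,
\[
H^3_{(V)}=\{f\in Y\,;\ f''(0)=f''(1)=0\}=:H^3_{(0)},
\]
a space that does not depend on $V$. For $f\in Y$ and $g:=Af\in H^1$,
integration by parts gives
\[
\la_k^2\lag f,\ph_k\rag=\lag g,A\ph_k\rag
=f''(1)\ph_k'(1)-f''(0)\ph_k'(0)+\lag g',\ph_k'\rag+\lag Vg,\ph_k\rag .
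\]
The last two terms are $o(k)$ by the Riemann--Lebesgue lemma, so
\begin{equation}\label{asympt}
k^3\lag f,\ph_k\rag=\sqrt2\,\pi^{-3}\big((-1)^kf''(1)-f''(0)\big)+o(1),
\qquad f\in Y.
\end{equation}

\begin{lemma}\label{lem_smooth}
For any $T>0$, the operator $\DD f(t):=\int_0^te^{-i(t-r)A}f(r)\,\md r$ is
bounded from $L^2((0,T),Y)$ to $C([0,T],H^3_{(0)})$.
\end{lemma}

\begin{proof}
On $H^3_{(V)}$ the group $e^{-itA}$ is isometric and strongly continuous, which
settles the case of $f$ with values in $H^3_{(0)}$. This space is closed and of
codimension two in $Y$. It thus remains to treat $f(t)=h(t)p$ with
$h\in L^2(0,T)$ and $p\in Y$ fixed. By~\eqref{asympt} and Ingham's theorem, for
$0\le t<t'\le T$,
\[
\Big\|\int_t^{t'}e^{irA}f(r)\,\md r\Big\|^2_{H^3_{(V)}}
=\sum_{k\ge1}k^6|\lag p,\ph_k\rag|^2\Big|\int_t^{t'}h(r)e^{i\la_kr}\md r\Big|^2
\le C\|h\|^2_{L^2(t,t')}.
\]
This gives both the bound and the continuity in time.
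\end{proof}

\begin{proposition}\label{prop_wp}
Let $T>0$.
\begin{enumerate}
\item[(i)] If $u$ is small enough in $H^1((0,T),\R)$ and $u(0)=0$, then $U_T(u)$
maps $H^5_{(V)}$ into $H^5_{(V_{u(T)})}$.
\item[(ii)] The map $u\mapsto U_T(u)$ is smooth from a neighbourhood of $0$ in
$H^1_0((0,T),\R)$ to $\LL(X)$. In the norm of $\LL(X)$,
\begin{equation}\label{expansion}
e^{iTA}U_T(u)=I+B(u)+O(\|u\|_{H^1}^2),\qquad
B(u)f:=i\int_0^Tu(t)\,e^{itA}\mu_1e^{-itA}f\,\md t,
\end{equation}
where the integral is taken in $L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z:=C^1([0,T],H^3_{(0)})$. If $f\in H^1((0,T),Y)$ and $f(0)=0$, Fubini's
theorem gives $\DD f(t)=\int_0^t\DD(\partial_tf)(r)\,\md r$. By
Lemma~\ref{lem_smooth}, $\|\DD f\|_Z\le C\|f\|_{H^1((0,T),Y)}$. Multiplication
by $\mu_1$ and by $\mu_2$ is bounded on $Y$. Therefore
\[
K(u)\psi:=i\DD\big((u\mu_1+u^2\mu_2)\psi\big)
\]
defines a continuous polynomial map $K$ from $\{u\in H^1\,;\ u(0)=0\}$ to
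$\LL(Z)$, with $K(0)=0$. The map $E:\psi_0\mapsto e^{-itA}\psi_0$ is bounded
from $X$ to $Z$, and Duhamel's formula reads $\psi=E\psi_0+K(u)\psi$. For small
$u$ and $\psi_0\in X$, the solution is thus
\[
\psi=(I-K(u))^{-1}E\psi_0\in Z.
\]
The equation at time $T$ gives
$A_{V_{u(T)}}\psi(T)=i\partial_t\psi(T)\in H^3_{(0)}$, which proves (i).

If $u(T)=0$, the same identity reads $\psi(T)=R\psi$, where
$R\psi:=i(A+i)^{-1}\big(\partial_t\psi(T)+\psi(T)\big)$ is bounded from $Z$ to
$X$. So $U_T(u)=R(I-K(u))^{-1}E$ is smooth in $u$. Its differential at $0$ can
be computed in $L^2$, where the Neumann series shows that it equals
$i\DD(u\mu_1E\psi_0)(T)=e^{-iTA}B(u)\psi_0$. Taylor's formula
gives~\eqref{expansion}.
\end{proof}

We now fix $\tau>2\pi/\gamma$ and take $T=\tau$ in the definition of $B$. Let
$P$ be the orthogonal projection in $L^2$ onto $\ph_1^\perp$. The two spectral
conditions are the following.
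\begin{itemize}
\item[\Ca] $\inf_{k\ge2}k^3|\lag\mu_1\ph_1,\ph_k\rag|>0$.
\item[\Cb] The numbers $\la_k$, $k\ge1$, are linearly independent over
$\mathbb Q$.
\end{itemize}

\begin{lemma}\label{lem_onto}
Under \Ca, the map $v\mapsto PB(v)\ph_1$ sends $H^1_0((0,\tau),\R)$ onto $PX$.
\end{lemma}

\begin{proof}
Set $\omega_k:=\la_k-\la_1$ and $b_k:=\lag\mu_1\ph_1,\ph_k\rag$. For $k\ge2$,
\[
\lag B(v)\ph_1,\ph_k\rag=ib_k\int_0^\tau v(t)e^{i\omega_kt}\md t
=-\frac{b_k}{\omega_k}\int_0^\tau\dot v(t)e^{i\omega_kt}\md t .
\]
Let $z\in PX$. As $|\omega_k/b_k|\le Ck^5$, the sequence
$d_k:=-\omega_k\lag z,\ph_k\rag/b_k$, $k\ge2$, is in $\ell^2$. Ingham's theorem,
applied to the frequencies $0$ and $\pm\omega_k$, provides $w\in L^2(0,\tau)$
such that
\[
\int_0^\tau w\,\md t=0,\qquad\int_0^\tau we^{i\omega_kt}\md t=d_k,\qquad
\int_0^\tau we^{-i\omega_kt}\md t=\overline{d_k}\qquad(k\ge2).
\]
The real part of $w$ solves the same equations. Then
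$v(t):=\int_0^t\Re w$ belongs to $H^1_0$ and $PB(v)\ph_1=z$.
\end{proof}

\section{Approximate controllability towards the ground state}
\label{sect_approx}

\begin{theorem}\label{th_approx}
Assume \Ca\ and \Cb. Given $\psi_0\in\Sph\cap X$ and $\varepsilon>0$, one can
find $T>0$ and $u\in H^1_0((0,T),\R)$ with
$\|U_T(u)\psi_0-\ph_1\|_X<\varepsilon$.
\end{theorem}

\begin{proof}
Let $\UU$ be the set of those propagators $U_T(u)$, with $T>0$ and
$u\in H^1_0((0,T),\R)$, that are bounded on $X$. Let $\GG$ be its closure in
$\LL(X)$ for the strong operator topology. Concatenation of controls makes $\UU$
a semigroup. Composition is separately continuous in this topology, so $\GG$ is
a semigroup too. It suffices to find $G\in\GG$ such that $G\psi_0=\ph_1$.

\medskip
\textit{First step: the reflection.}
Let $\zeta_k$, $k\ge1$, be complex numbers of modulus one. By \Cb\ and
Kronecker's theorem, there are $t_n>0$ with $e^{-i\la_kt_n}\to\zeta_k$ for every
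$k$. By dominated convergence, $e^{-it_nA}\in\UU$ tends strongly on $X$ to the
operator $\ph_k\mapsto\zeta_k\ph_k$. In particular, $\GG$ contains the scalars
$e^{i\alpha}I$, the operator $e^{i\tau A}$, and the reflection
\[
J:=I-2P .
\]

\textit{Second step: the rotation.}
Fix $v\in H^1_0((0,\tau),\R)$ and write $B=B(v)$. For large $n$, the operator
\[
G_n:=J\,e^{i\tau A}U_\tau(-v/n)\,J\,e^{i\tau A}U_\tau(v/n)
\]
is in $\GG$. By~\eqref{expansion} and $J^2=I$, we have in $\LL(X)$
\[
G_n=I+\frac Mn+O(n^{-2}),\qquad M:=B-JBJ .
\]
Thus $\|G_n-e^{M/n}\|=O(n^{-2})$ and both operators have norm $1+O(1/n)$. A
telescoping sum gives $\|G_n^n-e^M\|=O(1/n)$, so $e^M\in\GG$.

Now write $\psi_0=e^{i\alpha}(\cos\theta\,\ph_1+\sin\theta\,\eta)$ with
$\alpha,\theta\in\R$ and $\eta\in\Sph\cap PX$. By Lemma~\ref{lem_onto}, we can
choose $v$ such that $2PB\ph_1=-\theta\eta$. Since $J\ph_1=\ph_1$, $J\eta=-\eta$
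and $B$ is skew-adjoint on $L^2$,
\begin{align*}
M\ph_1&=(I-J)B\ph_1=2PB\ph_1=-\theta\eta,\\
M\eta&=(I+J)B\eta=2\lag B\eta,\ph_1\rag\ph_1
=-2\lag\eta,PB\ph_1\rag\ph_1=\theta\ph_1 .
\end{align*}
On the plane spanned by $\ph_1$ and $\eta$, the operator $e^M$ is therefore the
rotation of angle $-\theta$. Hence $G:=e^{-i\alpha}e^M\in\GG$ maps $\psi_0$
to~$\ph_1$.
\end{proof}

\section{Local exact controllability around the ground state}\label{sect_local}

We write $f\leadsto g$ if $U_T(u)f=g$ for some $T>0$ and
$u\in H^1_0((0,T),\R)$. This relation is transitive and, by~\eqref{rev},
$f\leadsto g$ implies $\bar g\leadsto\bar f$.

\begin{theorem}\label{th_local}
Assume \Ca\ and $\la_1\ne0$. There is $\delta>0$ such that
$\ph_1\leadsto\psi_f$ whenever $\psi_f\in\Sph\cap X$ and
$\|\psi_f-\ph_1\|_X<\delta$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_wp}, the map
\[
F(u):=\frac{PU_\tau(u)\ph_1}{\lag U_\tau(u)\ph_1,\ph_1\rag}
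\]
is smooth from a neighbourhood of $0$ in $H^1_0((0,\tau),\R)$ to $PX$, with
$F(0)=0$ and $\md F(0)v=e^{-i\tau(A-\la_1)}PB(v)\ph_1$. This differential is
onto by Lemma~\ref{lem_onto}. Applying the inverse mapping theorem on the
orthogonal complement of its kernel, we see that the range of $F$ contains a
neighbourhood of $0$.

For $\psi_f$ close to $\ph_1$, we can thus solve
$F(u)=P\psi_f/\lag\psi_f,\ph_1\rag$. The unit vectors $\psi_f$ and
$U_\tau(u)\ph_1$ are then proportional, say $\psi_f=e^{i\alpha}U_\tau(u)\ph_1$.
As $\la_1\neq0$, the zero control gives $\ph_1\leadsto e^{i\alpha}\ph_1$, and
$u$ gives $e^{i\alpha}\ph_1\leadsto\psi_f$.
\end{proof}

\section{Global exact controllability}\label{sect_global}

\begin{theorem}\label{th_partial}
Under \Ca\ and \Cb, we have $\psi_0\leadsto\psi_f$ for all
$\psi_0,\psi_f\in\Sph\cap X$.
\end{theorem}

\begin{proof}
Condition \Cb\ implies $\la_1\ne0$, so let $\delta$ be given by
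Theorem~\ref{th_local}. By Theorem~\ref{th_approx}, $\psi_0\leadsto\xi$ with
$\|\xi-\ph_1\|_X<\delta$. Complex conjugation is an isometry of $X$ that fixes
$\ph_1$. Hence $\ph_1\leadsto\bar\xi$, and so
$\psi_0\leadsto\xi\leadsto\ph_1$. In the same way
$\overline{\psi_f}\leadsto\ph_1$, whence $\ph_1\leadsto\psi_f$.
\end{proof}

The substitution $u=a+v$, with $a$ constant, turns~\eqref{syst} into a system of
the same form, with control $v$ and coefficients
\begin{equation}\label{shift}
(V_a,\,m_a,\,\mu_2)\quad\text{in place of}\quad(V,\,\mu_1,\,\mu_2),\qquad
m_a:=\mu_1+2a\mu_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th_main}]
\textit{First step: definition of $\QQ_{V,\mu_1}$.}
For real $W,\mu\in H^s$, let $L(W,\mu)$ be any of the following countably many
expressions:
\begin{align}
&\lag\mu\ph_{1,W},\ph_{k,W}\rag,&&k\ge2,\label{L1}\\
&\mu'(0)\ph_{1,W}'(0)\pm\mu'(1)\ph_{1,W}'(1),\label{L2}\\
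&\int_0^1\mu\sum_{k=1}^Nn_k\ph_{k,W}^2\,\md x,
&&N\ge1,\ (n_1,\dots,n_N)\in\mathbb Z^N\setminus\{0\}.\label{L3}
\end{align}
Each $L$ is real analytic in $(W,\mu)$ and linear in $\mu$.

None of the linear forms $L(V,\cdot)$ is zero. For~\eqref{L1} and~\eqref{L2},
this follows from $\ph_k'(0)\ne0$. For~\eqref{L3}, it follows from the classical
linear independence of the functions $y_k:=\ph_k^2$, whose proof we recall. They
satisfy
\[
y_k'''-4Vy_k'-2V'y_k=-4\la_ky_k',\qquad y_k(0)=0 .
\]
So a finite relation $\sum c_ky_k=0$ implies $\sum c_k\la_ky_k=0$. By iteration,
$\sum c_kq(\la_k)y_k=0$ for every polynomial $q$. The $\la_k$ are distinct, so
all the $c_k$ vanish.

The function $h_L(a):=L(V_a,m_a)$ is real analytic on $\R$, and
\[
h_L'(0)=2L(V,\mu_2)-\partial_WL(V,\mu_1)\cdot\mu_1 .
\]
The last term does not involve $\mu_2$. Hence $\{\mu_2\,;\ h_L'(0)=0\}$ is a
closed affine hyperplane of $H^s((0,1),\R)$. We define $\QQ_{V,\mu_1}$ as the
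complement of the union of these hyperplanes.

\medskip
\textit{Second step: choice of the shift.}
Let $\mu_2\in\QQ_{V,\mu_1}$. No $h_L$ is identically zero, so each has at most
countably many zeros. The same holds for each analytic function
$a\mapsto\sum n_k\la_{k,V_a}$, because its derivative is $-h_L$ with $L$ as
in~\eqref{L3}. We choose $a$ outside the countable union of all these zero sets,
and so small that Proposition~\ref{prop_wp}(i) applies to the control
$\rho(t):=at$, $t\in[0,1]$.

The shifted system~\eqref{shift} then satisfies \Cb. To check \Ca, note that
$f:=m_a\ph_{1,V_a}\in Y$ satisfies $f''=2m_a'\ph_{1,V_a}'$ at $x=0,1$. We
use~\eqref{asympt} for the potential $V_a$. Since the two
quantities~\eqref{L2} are nonzero at $(V_a,m_a)$, the sequence
$k^3\lag f,\ph_{k,V_a}\rag$ has nonzero limits along even and along odd $k$. Its
terms with $k\ge2$ are nonzero by~\eqref{L1}, and \Ca\ follows.

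\medskip
\textit{Third step: construction of the control.}
Let $\psi_0,\psi_f\in\Sph\cap H^5_{(V)}$. By Proposition~\ref{prop_wp}(i), the
states
\[
\xi_0:=U_1(\rho)\psi_0,\qquad\xi_f:=\overline{U_1(\rho)\overline{\psi_f}}
\]
belong to $\Sph\cap H^5_{(V_a)}$. Theorem~\ref{th_partial}, applied to the
shifted system, gives $T'>0$ and $v\in H^1_0((0,T'),\R)$ with
$U_{T'}(a+v)\xi_0=\xi_f$. By~\eqref{rev}, $U_1(\rho(1-\cdot))\xi_f=\psi_f$. The
concatenation of $\rho$, $a+v$ and $\rho(1-\cdot)$ belongs to
$H^1_0((0,T'+2),\R)$ and steers $\psi_0$ to $\psi_f$.
\end{proof}

\end{document}
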